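# A SHORT PROOF OF THE REGRET BOUND FOR SUBGROUP-LEVEL CAUSAL ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker with many actionable variables has to choose a subgroup and a few variables to set, without knowing how the remaining variables will respond. Anonymous (2026) showed that such an action can be read off a penalized maximum likelihood tree, and bounded its regret through a uniform deviation inequality for the log loss and an oracle inequality. We give a self-contained proof that needs neither. Its core is the identity $\frac12(1-h)(1+h')+\frac12(1-h')(1+h)=1-hh'$, applied to a square-root likelihood ratio and followed by Markov's inequality. The assumptions and the estimator are unchanged, and the resulting bound is term by term no larger than the original one. In particular, the regret rate improves from $O((\log n)^{3/4}n^{-1/4})$ to $O((\log n)^{1/2}n^{-1/2})$.

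## 1 INTRODUCTION

Decision support from observational data often has to recommend a *partial* intervention, which fixes some treatments and lets the others react. The effect of such an intervention depends on the causal graph among the treatments, which is usually unknown. Anonymous (2026), henceforth *the source paper*, showed that a nearly optimal pair of a subgroup and an intervention can nevertheless be found by supervised learning: fit a tree to the outcome, rank its leaves on held-out data, and act as the best leaf prescribes. Its main theorem is a finite-sample regret bound for this procedure (Theorem 3.4 there, stated exactly as Theorem A.11), which builds on a population result (Theorem 3.3 there).

Two obstacles account for most of the original proof. First, the tree is selected from a continuum of thresholds and leaf values, using the same data on which it is fitted. Second, the log loss is unbounded, and fitted probabilities can equal zero or one. The source paper therefore restricts and discretizes the leaf values, proves a uniform deviation bound, and applies it to a smoothed copy of the fitted tree.

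Our key observation is that the log loss never has to concentrate. The square root of the likelihood ratio of one observation has conditional mean $1-h$, where $h\in[0,1]$ is the squared Hellinger error at its input. Multiply it by $1+h'$, where $h'$ is the error at an independent input, and average over the two orders of the inputs. The result is $1-hh'\le1$. This holds with the inputs held fixed, and on fixed inputs the fitted trees are easy to count, because their leaf values are fractions with small denominators.

Our contributions are as follows. **(1) A direct prediction bound (Appendix A.2).** The argument above replaces Lemma A.7 and Theorem A.8 of the source paper. **(2) One lemma for the causal part (Section 3.2 and Appendix A.1).** Maximizing the prediction error over treatments yields both the population result and the passage from prediction error to regret. **(3) The full theorem, with a faster rate (Section 3.3).** We retain arbitrary real thresholds, any nonnegative penalty, approximate optimization, and sample-dependent candidate trees, including a sample-dependent exact tree.

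## 2 RELATED WORK

**Reading actions off partitions.** Yang et al. (2026) reduced the search for a subgroup with maximum treatment effect to supervised learning under a partition-based model. The multi-treatment problem, the procedure, and the only earlier proof of its guarantee that we know are in the source paper. We keep its count of splits, its analysis of the validation sample up to one step, and its final comparison of two actions. Table 1 lists what changes.

Table 1: Ingredients of the two proofs.

| Task | Source paper | This paper |
|---|---|---|
| Evaluating an intervention | Absolute continuity, do-calculus, a density ratio | The equation for $Y$ and a maximum over treatments |
| Counting leaf values | A grid and a rounding bound | Fitted values are already fractions |
| Fitted values of 0 or 1 | Smoothing the fitted tree, then undoing it | No step needed |
| From sample to population | Symmetrization by Chebyshev's inequality, Hoeffding's inequality, an oracle inequality | One identity for a pair of inputs, Markov's inequality |
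| Passing to squared error | Pinsker's inequality | A trigonometric identity |
| Training loss of the exact tree | The uniform bound and smoothing | Immediate for a fixed tree; otherwise a null-set argument and smoothing |

**Square-root likelihood ratios.** Combining a square-root likelihood ratio with Kraft's inequality is the method of Barron & Cover (1991); see also Zhang (2006). In its basic form it requires a countable model and a code that do not depend on the inputs. Kawakita & Takeuchi (2016) discuss this restriction and relax it using typical sets, while Wong & Shen (1995) treat uncountable models by bracketing. The tree code we use is of the kind introduced by Quinlan & Rivest (1989).

**Ghost samples and fast rates.** Counting predictors on a doubled sample goes back to Vapnik & Chervonenkis (1971). Priors that depend symmetrically on the doubled sample appear in Audibert (2004) and Catoni (2007). Closest in method, Grünwald et al. (2021) obtain fast rates from such priors for bounded losses under a Bernstein condition. Fast prediction rates are also known for least squares trees, through localized Rademacher complexity (Xu et al., 2026), and for $\rho$-estimators over VC-subgraph classes (Baraud & Chen, 2020). These results concern other losses or estimators, and we invoke none of them. Our addition is the multiplier $1+h'$, which joins the Barron–Cover argument to a ghost sample in one line.

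## 3 THEORY: THE REGRET OF AN ACTION READ OFF A TREE

We state the population result first and the finite-sample guarantee second. Appendix A proves both.

### 3.1 SETUP AND PROBLEM STATEMENT

**Setup.** Covariates $X\in\mathcal X$, treatments $T=(T_1,\dots,T_m)$ in a finite product set $\mathcal T$, and an outcome $Y\in\{0,1\}$ follow a recursive structural causal model on standard Borel spaces, with independent exogenous variables. No treatment causes a covariate, and $Y=f_Y(X,T,U_Y)$ causes nothing. We write $Z=(X,T)$ and $\mu(x,t)=P\{f_Y(x,t,U_Y)=1\}$. Since $U_Y$ is independent of $Z$, the function $\mu$ is a version of $P(Y=1\mid Z)$.

*Positivity* means that $P(T=t\mid X)>0$ almost surely for every $t$. *Quantitative overlap* means that these probabilities are at least a constant $\kappa>0$.

**Problem statement.** An *action* $(S,a)$ consists of a measurable subgroup $S\subseteq\mathcal X$ with $P(X\in S)>0$ and an intervention $a=do(T_A=t_A)$, where $A\subseteq\{1,\dots,m\}$. Its value is
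$$V(S,a)=P(Y=1\mid X\in S,\,a).$$
The action is *admissible* if $S$ and $A$ belong to prescribed families $\mathcal S$ and $\mathcal A$. Its *regret* is $V^\star-V(S,a)$, where $V^\star$ is the supremum of $V$ over admissible actions.

### 3.2 THE ACTION OF A BEST CELL

A *cylinder* is a set $C=\{(x,t):x\in S,\ t_A\in Q\}$ of positive probability. The actions *read off* $C$ are $(S,do(T_A=t_A))$ with $t_A\in Q$. They are well defined because $P(X\in S)\ge P(Z\in C)>0$.

**Theorem 3.1** (Theorem 3.3 of the source paper)**.** *Assume positivity. Let finitely many measurable cells $C_k$ of positive probability partition $\mathcal X\times\mathcal T$, put $\theta_k=P(Y=1\mid Z\in C_k)$, and suppose that $|\mu-\theta_k|\le\gamma$ almost everywhere on each $C_k$.*

*(i) Every action satisfies $V(S,a)\le\max_k\theta_k+\gamma$.*

*(ii) If $C_k$ is a cylinder, every action read off it satisfies $|V(S,a)-\theta_k|\le\gamma$. If, moreover, $\theta_k$ is maximal and the action is admissible, its regret lies in $[0,2\gamma]$.*

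### 3.3 FINITE-SAMPLE GUARANTEE FOR THE FITTED TREE

**Learning procedure.** Let $\mathcal X\subseteq\mathbb R^p$, $\mathcal T=\{0,1\}^m$ and $d=p+m$. We observe $n\ge1$ training pairs $(Z_i,Y_i)$ and $n_v\ge1$ validation pairs, all independent copies of $(Z,Y)$. For a predictor $f$ with values in $[0,1]$, set $p_f(1\mid z)=f(z)$, $p_f(0\mid z)=1-f(z)$, and
$$\ell_n(f)=-\sum_{i=1}^n\log p_f(Y_i\mid Z_i),\qquad R(f)=\int(f-\mu)^2\,dP_Z .$$

Trees split on conditions $z_j\le c$. For a tree $\Pi$, let $\widehat f_\Pi$ be the maximum likelihood predictor, which equals the training success proportion on each leaf and $1/2$ on an empty leaf. Given a possibly sample-dependent candidate set $\mathfrak P_n$, a finite penalty $\mathrm{pen}_n\ge0$ and a tolerance $\xi_n\ge0$, the learner measurably selects $\widehat\Pi\in\mathfrak P_n$ such that
$$\ell_n(\widehat f_{\widehat\Pi})+\mathrm{pen}_n(\widehat\Pi)\le\inf_{\Pi\in\mathfrak P_n}\{\ell_n(\widehat f_\Pi)+\mathrm{pen}_n(\Pi)\}+\xi_n. \tag{1}$$
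Write $\widehat f=\widehat f_{\widehat\Pi}$, and let $\widehat K$ be its number of leaves. Let $\bar f$ equal the validation success proportion on each leaf of $\widehat\Pi$, again with $1/2$ on empty leaves. Every leaf of positive probability is a cylinder, with $A$ the set of treatments it restricts. The recommendation $(\widehat S,\widehat a)$ is read off a leaf that maximizes $\bar f$.

**Complexity term.** For $K\ge1$, define
$$M_K=2\{4d(2n+1)\}^{K-1}(n+1)^{2K},\qquad \Gamma_n(K,\delta)=\min\Big\{1,\ \frac2n\log\frac{M_K}{\delta}\Big\}. \tag{2}$$

**Theorem 3.2.** *Assume quantitative overlap, and that each leaf of each candidate tree has positive probability and yields admissible actions. Suppose that some $\Pi^\circ\in\mathfrak P_n$, with $K^\circ$ leaves, is exact, meaning that $\mu$ is almost everywhere constant on each of its leaves. Let $S^\circ$ be the subgroup of a leaf of $\Pi^\circ$ on which this constant is largest. For every $0<\delta<1$, with probability at least $1-2\delta$,*
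$$0\le V^\star-V(\widehat S,\widehat a)\le\sqrt{\frac{\mathcal R_n^*(\delta)}{\kappa}}\left(\frac1{\sqrt{P(X\in S^\circ)}}+\frac1{\sqrt{P(X\in\widehat S)}}\right), \tag{3}$$
*where*
$$\mathcal R_n^*(\delta)=\frac{\mathrm{pen}_n(\Pi^\circ)+\xi_n}{n}+\Gamma_n(K^\circ,\delta)+\Gamma_n(\widehat K,\delta)+\frac{\widehat K}{2\delta n_v}. \tag{4}$$

**Recovering the original theorem.** Theorem A.11 of the source paper is the same statement, with an additional $5/n$ in Equation 4 and with $\Gamma_n$ replaced by a quantity that in our notation reads
$$\Delta_n(K,\delta)=\log(n+2)\sqrt{\frac8n\log\frac{2K^2(K+1)M_K}{\delta}}+\frac2n .$$
Since $\min\{1,u\}\le\sqrt u$ and $\log(n+2)\ge1$, we have $\Gamma_n\le\Delta_n$. Theorem 3.2 therefore implies the original theorem, constants included, for all values of the parameters.

For its rate, the source paper takes $K^\circ$ and $\widehat K$ bounded, $d$ and $\delta$ fixed, $\mathrm{pen}_n(\Pi^\circ)+\xi_n=O(\log n)$, $n_v\asymp n$, and $\kappa$ and both subgroup probabilities bounded away from zero. Under these conditions $\mathcal R_n^*(\delta)=O(\log n/n)$, so the regret is $O(\sqrt{\log n/n})$.

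## 4 CONCLUSION

The regret guarantee for subgroup-level causal actions follows from a first-moment computation over pairs of inputs, with no uniform convergence of the log loss. Omitting that step also removes the square root responsible for the rate $n^{-1/4}$. The source paper's intermediate oracle inequality additionally covers misspecified trees. Its main theorem does not use that case, and we have bypassed the inequality without reproving it.

## A PROOFS

Values, subgroup probabilities and prediction errors of learned objects are always computed for a new individual, with the data held fixed.

### A.1 POPULATION RESULTS

For a measurable $g:\mathcal X\times\mathcal T\to[0,1]$, put
$$e_g(x)=\max_{t\in\mathcal T}|g(x,t)-\mu(x,t)|,\qquad \varepsilon_g(S)=E[e_g(X)\mid X\in S].$$

**Lemma A.1.** *Every action satisfies $V(S,a)\le\sup g+\varepsilon_g(S)$. If $(S,a)$ is read off a cylinder on which $g$ equals a constant $c$, then $|V(S,a)-c|\le\varepsilon_g(S)$.*

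*Proof.* Let $T^a$ be the treatment vector obtained by solving the structural equations under $a$, with the same exogenous variables. The covariates are unchanged, and $(X,T^a)$ is a function of the exogenous variables other than $U_Y$. Integrating out $U_Y$ gives $V(S,a)=E[\mu(X,T^a)\mid X\in S]$, and hence
$$\big|V(S,a)-E[g(X,T^a)\mid X\in S]\big|\le\varepsilon_g(S).$$
The conditional expectation is at most $\sup g$. In the second case it equals $c$, because $(X,T^a)$ lies in the cylinder whenever $X\in S$. □

*Proof of Theorem 3.1.* Let $g=\theta_k$ on $C_k$. By assumption,
$$E\sum_{t}P(T=t\mid X)\,\mathbf 1\{|g(X,t)-\mu(X,t)|>\gamma\}=0.$$
All the weights are almost surely positive, so $e_g(X)\le\gamma$ almost surely, and $\varepsilon_g(S)\le\gamma$ for every subgroup. Lemma A.1 gives (i) and the first claim of (ii). Subtracting these bounds shows that the regret is at most $2\gamma$, and admissibility makes it nonnegative. □

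### A.2 FROM TRAINING LIKELIHOOD TO PREDICTION ERROR

The next lemma holds however the tree is selected. It uses only that the values of $\widehat f$ belong to
$$\Theta_n=\{1/2\}\cup\{s/N:\ s,N\in\mathbb Z,\ 0\le s\le N,\ 1\le N\le n\},\qquad|\Theta_n|\le(n+1)^2 .$$
Note that $\ell_n(\mu)$ is almost surely finite.

**Lemma A.2.** *With probability at least $1-\delta$,*
$$nR(\widehat f)\le\ell_n(\widehat f)-\ell_n(\mu)+2\log(M_{\widehat K}/\delta).$$

*Proof.* Draw inputs $Z_1',\dots,Z_n'$ from $P_Z$, independently of each other and of the data. For a predictor $f$, define
$$h_f(z)=1-\sum_{y\in\{0,1\}}\sqrt{p_f(y\mid z)\,p_\mu(y\mid z)}\ \in[0,1],\qquad W_f=\prod_{i=1}^n\sqrt{\frac{p_f(Y_i\mid Z_i)}{p_\mu(Y_i\mid Z_i)}}\;\big(1+h_f(Z_i')\big).$$
In steps 1) and 2) we condition on the $n$ unordered pairs $\{Z_i,Z_i'\}$. The remaining randomness is independent across pairs: a fair coin decides which member is $Z_i$, and then $Y_i$ is drawn from $p_\mu(\cdot\mid Z_i)$.

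1\) *For a fixed $f$, the conditional mean of $W_f$ is at most one.* Averaging the $i$-th square root over $Y_i$ gives $1-h_f(Z_i)$. If $h$ and $h'$ are the values of $h_f$ on the $i$-th pair, the $i$-th factor of $W_f$ therefore has mean
$$\tfrac12(1-h)(1+h')+\tfrac12(1-h')(1+h)=1-hh'\le1 .$$
The claim follows by independence.

2\) *We sum over trees.* On the $2n$ inputs, any split $z_j\le c$ acts like one whose threshold is $-\infty$ or the $j$-th coordinate of one of these inputs. There are at most $d(2n+1)$ such splits. Let $\mathcal F$ be the countable set of finite trees with these splits and with leaf values in $\Theta_n$. It depends only on the unordered pairs.

Grow a random tree by letting each node be, with probability $1/2$ each, a leaf with a uniformly chosen value or an internal node with a uniformly chosen split. A given $f\in\mathcal F$ with $K=K(f)$ leaves arises with probability at least
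$$2^{-(2K-1)}\{d(2n+1)\}^{-(K-1)}(n+1)^{-2K}=1/M_K .$$
Hence $\sum_{f\in\mathcal F}1/M_{K(f)}\le1$. The fitted tree agrees on all $2n$ inputs with a member of $\mathcal F$ that has $\widehat K$ leaves, so $W_{\widehat f}/M_{\widehat K}\le\sum_{f\in\mathcal F}W_f/M_{K(f)}$. By step 1), the conditional mean of this sum is at most one. Removing the conditioning gives
$$E\big[W_{\widehat f}/M_{\widehat K}\big]\le1. \tag{5}$$

3\) *We integrate out the extra inputs.* Put $H=\int h_{\widehat f}\,dP_Z$. Given the training sample, the factors $1+h_{\widehat f}(Z_i')$ are independent with mean $1+H$. Equation 5 thus becomes
$$E\Big[e^{\{\ell_n(\mu)-\ell_n(\widehat f)\}/2}\,(1+H)^n/M_{\widehat K}\Big]\le1 .$$
By Markov's inequality, with probability at least $1-\delta$,
$$2n\log(1+H)\le\ell_n(\widehat f)-\ell_n(\mu)+2\log(M_{\widehat K}/\delta).$$

4\) *We pass to squared error.* At a given $z$, write $\widehat f=\sin^2\alpha$ and $\mu=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. Then $1-h_{\widehat f}=\cos(\alpha-\beta)$ and $\widehat f-\mu=\sin(\alpha+\beta)\sin(\alpha-\beta)$. This gives the classical comparison of total variation and Hellinger distance, $(\widehat f-\mu)^2\le1-(1-h_{\widehat f})^2$. By Jensen's inequality and $\log(1+H)\ge H-H^2/2$,
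$$R(\widehat f)\le2H-H^2\le2\log(1+H).$$
Together with step 3), this proves the lemma. □

### A.3 TRAINING LOSS OF AN EXACT TREE

If the exact tree $\Pi^\circ$ is fixed in advance, its true leaf values almost surely reproduce $\mu$ at every training input. Then $\ell_n(\widehat f_{\Pi^\circ})\le\ell_n(\mu)$ by maximum likelihood, and nothing more is needed. The following lemma covers a sample-dependent $\Pi^\circ$, whose exceptional null set may contain training inputs.

**Lemma A.3.** *Almost surely, for all $K$, every exact tree $\Pi$ with $K$ leaves satisfies $\ell_n(\widehat f_\Pi)\le\ell_n(\mu)+\log M_K$.*

*Proof.* Call a box *basic* if each side is either an open interval with rational endpoints or a single atom of the corresponding coordinate of $Z$. There are countably many basic boxes. The following statements, which do not involve $\Pi$, hold almost surely.

(a) No two training inputs share a value of a coordinate unless that value is an atom of the coordinate. This follows from independence.

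(b) If $\mu$ equals a constant almost everywhere on a basic box, it equals that constant at every training input in the box. Indeed, almost surely a null box contains no input, and on any other box the constant is unique and the exceptional set is a fixed null set.

Now let $g$ be constant on the leaves of $\Pi$ and equal to $\mu$ almost everywhere. By (a), at most $K-1$ inputs lie on a splitting hyperplane $z_j=c$ of $\Pi$ for which $c$ is not an atom of coordinate $j$. Every other input $Z_i$ lies in a basic box contained in its leaf: take a singleton in each coordinate where its value is an atom, and a short enough interval in the others. For these inputs, (b) gives $g(Z_i)=\mu(Z_i)$.

The leaf-constant predictor $g'=(ng+1)/(n+2)$ satisfies both $p_{g'}\ge p_g/(1+2/n)$ and $p_{g'}\ge1/(n+2)$. We use the second bound at the at most $K-1$ exceptional inputs and the first bound elsewhere:
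$$\ell_n(\widehat f_\Pi)\le\ell_n(g')\le\ell_n(\mu)+2+(K-1)\log(n+2).$$
Finally, $M_K\ge8(n+2)^{K-1}$ and $\log8>2$. □

### A.4 ERROR ADDED BY THE VALIDATION SAMPLE

This step follows Lemma A.10 of the source paper, with a standard symmetry argument in place of its binomial computation.

**Lemma A.4.** *Given the training sample, with probability at least $1-\delta$, we have $R(\bar f)\le R(\widehat f)+\widehat K/(2\delta n_v)$.*

*Proof.* Let $\bar\mu$ equal the mean of $\mu$ on each leaf of $\widehat\Pi$. It is the orthogonal projection of $\mu$ in $L^2(P_Z)$ onto the leaf-constant functions, so
$$R(\bar f)=R(\bar\mu)+\|\bar f-\bar\mu\|^2\le R(\widehat f)+\|\bar f-\bar\mu\|^2 .$$
Draw a new input $Z_0$, and let $N$ count the validation inputs in its leaf. Given $Z_0$ and $N$, their labels are independent with mean $\bar\mu(Z_0)$. The conditional mean of $\{\bar f(Z_0)-\bar\mu(Z_0)\}^2$ is therefore at most $1/(4\max\{N,1\})\le1/\{2(N+1)\}$.

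Weight each of the $n_v+1$ inputs by the reciprocal of the number of these inputs in its leaf. The weights sum to at most $\widehat K$ and have equal expectations, so $E[1/(N+1)]\le\widehat K/(n_v+1)$. Hence $E\|\bar f-\bar\mu\|^2\le\widehat K/(2n_v)$, and Markov's inequality finishes the proof. □

### A.5 PROOF OF THEOREM 3.2

*Prediction error.* The conclusions of Lemmas A.2–A.4 hold together with probability at least $1-2\delta$, and we work on this event. Equation 1, the nonnegativity of the penalty and Lemma A.3 give
$$\ell_n(\widehat f)-\ell_n(\mu)\le\mathrm{pen}_n(\Pi^\circ)+\xi_n+\log M_{K^\circ}.$$
By Lemma A.2,
$$R(\widehat f)\le\frac{\mathrm{pen}_n(\Pi^\circ)+\xi_n}{n}+\frac{\log M_{K^\circ}}n+\frac2n\log\frac{M_{\widehat K}}\delta .$$
All terms are nonnegative and $R(\widehat f)\le1$, so each of the last two may be truncated at one. They are then at most $\Gamma_n(K^\circ,\delta)$ and $\Gamma_n(\widehat K,\delta)$, respectively. Lemma A.4 now yields $R(\bar f)\le\mathcal R_n^*(\delta)$.

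*Error within a subgroup.* By quantitative overlap,
$$\kappa\,E[e_{\bar f}(X)^2]\le E\sum_tP(T=t\mid X)\{\bar f(X,t)-\mu(X,t)\}^2=R(\bar f).$$
The Cauchy–Schwarz inequality then gives, for every subgroup $S$,
$$\varepsilon_{\bar f}(S)\le\sqrt{\frac{\mathcal R_n^*(\delta)}{\kappa\,P(X\in S)}}. \tag{6}$$

*Regret.* Let $(S^\circ,a^\circ)$ be read off the chosen best leaf of $\Pi^\circ$. Theorem 3.1 with $\gamma=0$ shows that its value is $V^\star$. Applying Lemma A.1 with $g=\bar f$, first to this action and then to the recommended one, we obtain
$$V^\star=V(S^\circ,a^\circ)\le\max\bar f+\varepsilon_{\bar f}(S^\circ)\le V(\widehat S,\widehat a)+\varepsilon_{\bar f}(\widehat S)+\varepsilon_{\bar f}(S^\circ).$$
With Equation 6, this is the upper bound in Equation 3. The lower bound holds because $(\widehat S,\widehat a)$ is admissible. □
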